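# ADAPTIVE ESTIMATION OF THE INTERCEPT WITHOUT SYMMETRY

Claude

*Autonomous unpublished manuscript*

## The exact rate for rough error densities with bounded support

A linear model with a bounded, nondegenerate design of fixed dimension is considered. The unknown error density is carried by an interval of length one, and its Hellinger distance from its shift by $t$ lies between $A^{-1}|t|^\alpha$ and $A|t|^\alpha$ for $|t|\le1$, where $0<\alpha<1$ and $A$ is large enough. The intercept may be defined by any shift equivariant rule, including a randomized one. The minimax rate in probability for the best definition is shown to be $n^{-1/(1+\alpha)}$. Slopes, and a centre of symmetry, can be estimated polynomially faster. In the location model with an arbitrary law on an interval of length one, the order of accuracy given by the Fisher information smoothed at bandwidth $c\to0$ is uniformly attainable if $nc^4\to\infty$, and is not if $nc^4\to0$.

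## 1. INTRODUCTION

For symmetric errors with finite Fisher information, location and regression coefficients can be estimated asymptotically as well as if the density were known ([13], [2], [3]). Víšek [14] proposed to do so by maximizing a kernel estimate of the likelihood. In his Remark 1 he suggested that symmetry is essential for the intercept, although not for the slopes, and that without it the two may be estimable with different accuracy.

The difficulty with this suggestion is that an asymmetric law has no distinguished centre. The mean may be much harder to estimate than the Fisher information indicates (see [7]), but one may follow Bickel and Lehmann [4] and choose a centre which is easier. So the question is how well the intercept can be estimated under the most favourable definition.

We answer it for densities which are carried by an interval of length one and have Hellinger exponent $\alpha\in(0,1)$ (Condition B below). The rates in probability are as follows.

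| Problem | Rate | For $\alpha=\frac12$ |
|---|---|---|
| shift of a known density (classical, [10]) | $n^{-1/(2\alpha)}$ | $n^{-1}$ |
| slopes, or a centre of symmetry (upper bound) | $n^{-3/(4\alpha+2)}$ | $n^{-3/4}$ |
| **intercept under the best definition (both bounds)** | $n^{-1/(1+\alpha)}$ | $n^{-2/3}$ |

The last line is the main result (Theorem 1). The lower bound allows the definition to be discontinuous, randomized and dependent on $n$. The upper bound is attained by one randomized definition which depends neither on $n$ nor on $\alpha$. The middle line comes from the classical one-step method. It serves to establish the gap, and we do not prove that it is optimal.

Two further results concern the location model. Gupta, Lee and Price [7] attained a smoothed Fisher information bound for symmetric laws, with the exact constant, at bandwidths down to order $n^{-1/13}$. Theorem 2 shows that for arbitrary laws on a unit interval, and up to constants, the critical bandwidth is $n^{-1/4}$. Theorem 3 treats nonrandom definitions. They cannot beat $n^{-1/2}$ uniformly, but the exponent $1/(1+\alpha)$ governs what they can achieve at almost every density with respect to a prior.

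Recent work on irregular densities assumes symmetry. The known-density rate is attainable for symmetric log-concave laws [15], but not for all symmetric unimodal ones [6]. Our lower bound needs a different method, because there is no given parameter whose values could be separated by two hypotheses. It rests on a dimension-free inequality for rotations of a Gaussian vector (Lemma 6), an analogue of the half-derivative estimate on the Heisenberg group (cf. [9]).

The upper bound borrows three ideas: small sawtooth corrections [1], random rounding with a common seed [11], and random partition by balls [5]. The cost of making two samples agree on a vector of high dimension is studied in [8]. Our construction is an existence proof and is not meant as a practical algorithm.

## 2. NOTATIONS

We consider the model

$$Y_i=z_i^{\mathrm T}\beta+e_i,\qquad i=1,\dots,n,\tag{1}$$

where the $z_i\in\mathcal R^p$ are known, $\beta$ is the vector of slopes, and the $e_i$ are independent with law $G$. The errors are not centred, so the intercept is contained in $G$. The case $p=0$ is the *location model*. We write $G_t$, $g_t$ for the shift of a law or a function by $t$, and $\mathcal H(g,\tilde g)=\|\sqrt g-\sqrt{\tilde g}\|_2$. A law is identified with its density when it has one.

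**Definition 1.** Let $\omega$ be a random element, the *seed*, which is independent of the errors and known to the statistician. A *centre* assigns to each law $G$ under consideration a number $\theta(G)=\theta(G,\omega)$, measurable in $\omega$, such that

$$\theta(G_t)=\theta(G)+t.$$

It is *nonrandom* if it does not depend on $\omega$. An *estimator* is a measurable function of $(Y_1,\dots,Y_n,\omega)$. Probabilities refer to both the errors and the seed.

Once the seed is drawn, (1) is an ordinary linear model with intercept $\theta(G)$ and with errors whose centre is zero.

We use the kernel

$$w(x)=\text{const}\cdot\left(\frac{\cosh 1-\cos x}{1+x^2}\right)^2,\qquad \int w=1.$$

It is entire of exponential type 2, so its Fourier transform vanishes outside $[-2,2]$. It lies between two positive multiples of $(1+x^2)^{-2}$. For some constants $K\ge1$ and $C$,

$$|w'|\le Kw,\qquad w(x+y)\le C(1+y^2)^2w(x),\qquad \sum_{i\in\mathbb Z}w(x+i)=1.\tag{2}$$

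The first property is among those required in [14]. The last follows by Poisson summation.

For a law $H$ and $c>0$ put

$$f(x)=\frac1c\int w\Big(\frac{x-y}{c}\Big)\,\mathrm dH(y),\qquad I_c(H)=\int\frac{f'^2}{f},\qquad h_c(H)=c\sqrt{I_c(H)}.$$

If $H$ is carried by an interval of length 2 and $c\le1$, the variance of $f$ is bounded. The Cramér–Rao inequality and (2) then give

$$C^{-1}\le I_c(H)\le K^2c^{-2}.\tag{3}$$

The letter $C$ denotes positive constants which may change from line to line. They are absolute, except that under the conditions of the next section they may depend on $\alpha$, $A$ and the design.

## 3. ASSUMPTIONS

**Condition A.** The dimension $p$ is fixed, the sequence $x_i=(1,z_i^{\mathrm T})^{\mathrm T}$ is bounded, and $n^{-1}\sum_{i\le n}x_ix_i^{\mathrm T}$ converges to a positive definite matrix.

**Condition B.** For some $0<\alpha<1$ and $A\ge1$, the law $G$ belongs to the class $\mathcal G(\alpha,A)$ of densities $g$ which vanish outside some interval of length one and satisfy

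$$A^{-1}t^\alpha\le\mathcal H(g,g_t)\le At^\alpha,\qquad 0<t\le1.$$

**Remark 1.** The position of the interval is unknown, so the class is shift invariant. For suitable $A$ it contains the beta density with both parameters $2\alpha$, in particular the uniform density when $\alpha=\frac12$. It also contains densities whose irregularity is spread over the whole interval, and these will be the least favourable ones. Smaller families, such as those with one jump of known type, may allow faster rates.

## 4. DEFINITION OF ESTIMATOR

Let $\bar c\le\frac12$ be an absolute constant, small enough for Lemmas 1 and 2 below, and let $c\le\bar c$. Call $(H,t)$ *admissible* if $H$ is carried by an interval of length 2 and $t$ is within distance 1 of that interval. Put

$$p_i(t)=c\,f(t+ic),\qquad a_i=\sqrt{p_i(t)},\qquad d_i=\frac{c\,p_i'(t)}{\sqrt{p_i(t)}}.$$

By (2), $\sum_ip_i(t)=1$ and $|d_i|\le Ka_i$. Define

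$$v_c(H,t)=(a_i,d_i)_{|i|\le5/c}\in\mathcal R^{k},\qquad d_c(H,t)=(d_i)_{|i|\le 5/c}.$$

Here $k=k(c)\le22/c$ and $\|v_c(H,t)\|\le2K$.

Every $q=(q_i)_{|i|\le 5/c}\in\mathcal R^k$, with $q_i\in\mathcal R^2$, determines a score function. Let $(\bar a_i,\bar d_i)$ be the Euclidean projection of $q_i$ on the cone $\{(a,d):|d|\le Ka\}$. Let $\gamma_i=\bar d_i/\bar a_i$, with $0/0=0$, and put

$$\psi_q(x)=\sum_{|i|\le5/c}\gamma_i\,w(i-x/c).$$

Fix $c_0\in(\bar c/2,\bar c\,]$ and put $c_\ell=2^{-\ell}c_0$. The seed consists of independent variables $U_\ell$, $U'_\ell$, $Q_{\ell1},Q_{\ell2},\dots$ for $\ell\ge1$. The first two are uniform on $[0,1]$. The $Q_{\ell j}$ are uniform on the ball of radius $3K$ about the origin in $\mathcal R^{k(c_\ell)}$.

**Definition 2.** Let $H$ be carried by an interval of length 2, and let $\theta_0(H)$ be its mean. Given $t=\theta_{\ell-1}(H)$, put $c=c_\ell$ and proceed as follows.

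1. Let $\tau$ be the largest number $2^{m+U_\ell}$, $m\in\mathbb Z$, not exceeding $\|d_c(H,t)\|$.
2. Let $q$ be the first of $Q_{\ell1},Q_{\ell2},\dots$ with $\|q-v_c(H,t)\|\le\tau/(4K)$. Put $F(s)=\int\psi_q(x-s)\,\mathrm dH(x)$.
3. Let $\lambda$ be the largest number $(m+U_\ell')c\tau^2/4$, $m\in\mathbb Z$, not exceeding $F(t)$.
4. Let $\theta_\ell(H)$ be the solution of $F(s)=\lambda$ in $[t-c^2,t]$.

Finally put $\theta^*(H)=\lim_\ell\theta_\ell(H)$. The estimator of the intercept is the value of $\theta^*$ at the empirical law of the residuals. (It is set to zero if their range exceeds 2.)

**Remark 2.** All pairs $(H,t)$ which occur are admissible, since $\sum_\ell c_\ell^2<1$. By Lemma 1, $\tau>0$. Almost surely the $Q_{\ell j}$ are dense in their ball, so step 2 is possible for all $H$ at once. By Lemma 2, $F'\ge\tau^2/(4c)$ on $[t-c^2,t]$, so step 4 has exactly one solution. All steps commute with shifts. Hence $\theta_\ell$ and $\theta^*$ are centres, and

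$$0\le\theta_\ell(H)-\theta^*(H)\le c_\ell^2/3.\tag{4}$$

## 5. PRELIMINARIES

Lemmas 1–5 serve the upper bounds and Lemmas 6–8 the lower bounds.

**Lemma 1.** Let $h=h_c(H)$. For all real $s,t$,

$$\sum_{i\in\mathbb Z}\frac{\big(c^jp_i^{(j)}(t)\big)^2}{p_i(t)}\le Ch^2\quad(j=1,2),\qquad \|v_c(H,t)-v_c(H,s)\|\le \frac{Ch|t-s|}{c}.\tag{5}$$

If $(H,t)$ is admissible, then $C^{-1}h\le\|d_c(H,t)\|\le Ch$.

Proof. To compare sums over $\mathbb Z$ with integrals we may rescale to $c=1$. Take a Schwartz function $\kappa$ whose Fourier transform equals 1 on $[-2,2]$ and is supported in $(-\pi,\pi)$. The spectrum of $f'$ lies in $[-2,2]$. Hence, with $y_i=t+i$,

$$f'=f'*\kappa,\qquad f''=f'*\kappa',\qquad f'(x)=\sum_if'(y_i)\kappa(x-y_i).$$

By (2), $\sqrt{f(y)/f(x)}\le C(1+(x-y)^2)$. Put $u=|f'|/\sqrt f$ and $\tilde\kappa(x)=C(1+x^2)(|\kappa(x)|+|\kappa'(x)|)$. Then

$$\frac{|f^{(j)}(y_i)|}{\sqrt{f(y_i)}}\le\int\tilde\kappa(y_i-x)u(x)\,\mathrm dx,\qquad u(x)\le\sum_i\tilde\kappa(x-y_i)u(y_i).$$

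Both $\int\tilde\kappa$ and $\sup_x\sum_i\tilde\kappa(x+i)$ are finite. The Cauchy–Schwarz inequality therefore gives the first part of (5), and also $h^2\le C\sum_{i\in\mathbb Z}d_i^2$.

Return to general $c$. We have

$$c\,\partial_ta_i=\frac{d_i}2,\qquad c\,\partial_td_i=\frac{c^2p_i''}{\sqrt{p_i}}-\frac{d_i}2\cdot\frac{cp_i'}{p_i},\qquad \Big|\frac{cp_i'}{p_i}\Big|\le K,$$

which proves the second part of (5).

If $(H,t)$ is admissible and $|i|>5/c$, then $p_i(t)\le Ci^{-4}$. By (3), $\sum_{|i|>5/c}d_i^2\le Cc^3\le Cc\,h^2$. For small $\bar c$ this is at most half of $\sum_{i\in\mathbb Z}d_i^2$. □

**Lemma 2.** Let $(H,t)$ be admissible, $h=h_c(H)$, $d=d_c(H,t)$ and $\|q-v_c(H,t)\|\le\|d\|/(4K)$. Put $F(s)=\int\psi_q(x-s)\,\mathrm dH(x)$. For $|s-t|\le2c$,

$$\int\big[\psi_q(x-s)^2+c^2\psi_q'(x-s)^2\big]\mathrm dH(x)\le Ch^2,\qquad |F'(s)|\le \frac{Ch^2}c,\qquad|F''(s)|\le \frac{Ch^2}{c^2}.$$

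For $|s-t|\le2c^2$ we have $F'(s)\ge\|d\|^2/(4c)$.

Proof. The projection on the cone is a contraction and fixes $(a_i,d_i)$. Since $\gamma_i\bar a_i=\bar d_i$,

$$|\gamma_ia_i-d_i|\le K|a_i-\bar a_i|+|d_i-\bar d_i|\le2K\|q_i-(a_i,d_i)\|.$$

So the vector $(\gamma_ia_i)$ is within $\|d\|/2$ of $d$. As $F(s)=\sum\gamma_ip_i(s)$, it follows that

$$cF'(t)=\sum\gamma_ia_id_i\ge\|d\|^2/2,\qquad \sum\gamma_i^2p_i(t)\le Ch^2.$$

By (2), the last bound also holds with $p_i(s)$ when $|s-t|\le2c$. Again by (2), both $\psi_q(x)^2$ and $K^{-2}c^2\psi_q'(x)^2$ are at most $\sum\gamma_i^2w(i-x/c)$. This proves the bound on the integral.

The bounds on $|F'|$ and $|F''|$ follow from (5) by the Cauchy–Schwarz inequality. Finally, for $|s-t|\le2c^2$ we get $F'(s)\ge\|d\|^2/(2c)-C\|d\|^2$, which suffices when $\bar c$ is small. □

In the next two lemmas $G$ is any law carried by an interval of length one, and $\hat G$ is the empirical law of

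$$e_1+t_1,\ \dots,\ e_n+t_n,\qquad\text{with nonrandom } |t_m|\le\rho .$$

The $t_m$ will account for the error in the slopes. When $\rho\le\frac12$, one interval of length 2 carries both $G$ and $\hat G$.

**Lemma 3.** Let $\rho\le c$ and $h=h_c(G)$. For every fixed $t$,

$$\mathsf E\|v_c(\hat G,t)-v_c(G,t)\|\le C\big((nc)^{-1/2}+h\rho/c\big).\tag{6}$$

If fixed $t$ and $q$ satisfy the assumptions of Lemma 2 with $H=G$, then for $|s-t|\le c$,

$$\mathsf E\Big|\int\psi_q(x-s)\,\mathrm d(\hat G-G)(x)\Big|\le C\big(hn^{-1/2}+h^2\rho/c\big).\tag{7}$$

Proof. Mark by a hat the quantities computed from $\hat G$. From $|c\hat p_i'|\le K\hat p_i$ we obtain

$$|\hat a_i-a_i|\le\frac{|\hat p_i-p_i|}{\sqrt{p_i}},\qquad|\hat d_i-d_i|\le\frac{c|\hat p_i'-p_i'|+K|\hat p_i-p_i|}{\sqrt{p_i}}.$$

By (2), the variances of $\hat p_i$ and $c\hat p_i'$ are at most $Cp_i/n$. Their contribution to the mean squared norm is thus at most $Ck/n$.

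Further, $\mathsf E\hat p_i(t)=n^{-1}\sum_mp_i(t-t_m)$, and likewise for the derivative. Since $p_i(s)\le Cp_i(t)$ for $|s-t|\le c$, (5) shows that the biases contribute at most $C(h\rho/c)^2$. This gives (6).

In (7), Lemma 2 bounds the variance by $Ch^2/n$. It bounds the bias $n^{-1}\sum_m(F(s-t_m)-F(s))$ by $Ch^2\rho/c$. □

**Lemma 4.** Let $L\ge1$, $\rho\le c_L^2$ and $\varepsilon_\ell=(nI_{c_\ell}(G))^{-1/2}+\rho$. There is an event $\Omega_L$ such that

$$P(\Omega_L^c)\le C\sum_{\ell=0}^L\frac{\varepsilon_\ell}{c_\ell^2},\qquad \mathsf E\big[|\theta_L(\hat G)-\theta_L(G)|\,1_{\Omega_L}\big]\le C\varepsilon_L,$$

and on which $|\theta^*(\hat G)-\theta^*(G)|\le3c_L^2$.

Proof. Run Definition 2 for $G$ and $\hat G$ with the same seed, and write $\theta_\ell$, $\hat\theta_\ell$ for the results. Let $\Omega_0$ be the whole space and put

$$\Omega_\ell'=\Omega_{\ell-1}\cap\{|\hat\theta_{\ell-1}-\theta_{\ell-1}|\le c_\ell^2\}.$$

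Let $\Omega_\ell$ be the part of $\Omega'_\ell$ on which both runs select the same $\tau$, $q$ and $\lambda$ at stage $\ell$. Put $D_\ell=|\hat\theta_\ell-\theta_\ell|1_{\Omega_\ell}$. By (3), $\mathsf ED_0\le n^{-1/2}+\rho\le C\varepsilon_0$.

Fix $1\le\ell\le L$. Write $c=c_\ell$, $h=h_c(G)$, $t=\theta_{\ell-1}$ and $\hat t=\hat\theta_{\ell-1}$. Let $\tau,q,F$ belong to the run for $G$, and put $\hat F(s)=\int\psi_q(x-s)\,\mathrm d\hat G(x)$ with this same $q$. The quantities $t,\tau,q,\theta_\ell$ depend only on the seed, so Lemma 3 applies conditionally on the seed. By Lemma 1, $\tau$ and $h$ are of the same order.

*Accuracy.* On $\Omega_\ell$ we have $\hat F(\hat\theta_\ell)=\lambda=F(\theta_\ell)$, and both $\hat\theta_\ell$ and $\theta_\ell$ lie within $2c^2$ of $\hat t$. Lemma 2 for $(\hat G,\hat t)$ gives

$$\frac{\tau^2}{4c}\,D_\ell\le|\hat F(\theta_\ell)-F(\theta_\ell)|.$$

By (7), $\mathsf ED_\ell\le C\big(c/(h\sqrt n)+\rho\big)=C\varepsilon_\ell$.

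*Agreement.* Markov's inequality gives $P(\Omega_{\ell-1}\setminus\Omega_\ell')\le C\varepsilon_{\ell-1}/c^2$. Put

$$V_0=\|v_c(\hat G,t)-v_c(G,t)\|,\qquad V=\|v_c(\hat G,\hat t)-v_c(G,t)\|.$$

Lemma 1 gives $h_c(\hat G)\le C(h+V_0)$, and then $V\le C(V_0+hD_{\ell-1}/c)$ on $\Omega_\ell'$. So by (6),

$$\mathsf E\Big[\frac{V}{h\sqrt c}\,1_{\Omega_\ell'}\Big]\le C\,\frac{\varepsilon_\ell+\varepsilon_{\ell-1}}{c^2}.\tag{8}$$

Condition on the sample and on the seeds of the earlier stages, and consider the three selections in turn.

The values of $\tau$ differ only if a point of $\mathbb Z+U_\ell$ separates the binary logarithms of the two norms. This has probability at most $CV/h$.

Suppose they agree. The first $Q_{\ell j}$ in the union of the two balls of radius $\tau/(4K)$ is uniform on that union, and the values of $q$ agree if it falls in the intersection. The symmetric difference has volume at most $2V$ times the $(k-1)$-dimensional volume of a central section. The ratio of the volumes of the unit balls in $\mathcal R^{k-1}$ and $\mathcal R^k$ is at most $\sqrt k$. Hence the values of $q$ differ with probability at most $C\sqrt k\,V/\tau\le CV/(h\sqrt c)$. Both probabilities are controlled by (8).

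Suppose $\tau$ and $q$ agree. By the choice of $U_\ell'$ and Lemma 2 for $(\hat G,\hat t)$, the values of $\lambda$ differ with conditional probability at most

$$\frac{4|\hat F(\hat t)-F(t)|}{c\tau^2}\le\frac{CD_{\ell-1}}{c^2}+\frac{4|\hat F(t)-F(t)|}{c\tau^2}.$$

By (7), the right side has mean at most $C(\varepsilon_{\ell-1}+\varepsilon_\ell)/c^2$.

Thus $P(\Omega_{\ell-1}\setminus\Omega_\ell)\le C(\varepsilon_{\ell-1}+\varepsilon_\ell)/c_\ell^2$, and we sum over $\ell$. On $\Omega_L$, (4) gives $|\theta^*(\hat G)-\theta^*(G)|\le c_L^2+c_{L-1}^2/3\le3c_L^2$. □

**Lemma 5.** For every density $g$ and all $t,c>0$,

$$\mathcal H(g,g_t)\le\frac t2\sqrt{I_c(g)}+2\Big(\int\mathcal H^2(g,g_{cu})\,w(u)\,\mathrm du\Big)^{1/2}.\tag{9}$$

Under Condition B, $I_c(g)\ge C^{-1}c^{2\alpha-2}$ for $c\le1$.

Proof. Let $f$ be the smoothed density. Then $\mathcal H(g,g_t)\le\mathcal H(f,f_t)+2\mathcal H(g,f)$. The first term is at most $t\|(\sqrt f)'\|_2$, and the second is bounded by convexity of $\mathcal H^2$. This is (9).

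Under Condition B the last term of (9) is at most $Cc^\alpha$. Taking $t=Mc$ with a large constant $M$ proves the claim for $c\le1/M$. For the remaining $c$ use (3). □

The next lemma is the key to the lower bounds. The Lipschitz property alone would give a sum over $j$ on its right side, whereas the lemma gives a supremum.

**Lemma 6.** Let $Z=(Z_j)_{j\ge1}$, where the $Z_j\in\mathcal R^2$ are independent with laws $N(0,\sigma_j^2\mathrm{Id})$ and $\sum\sigma_j^2<\infty$. Let $R$ rotate each $Z_j$ by an angle $\vartheta_j$. If $u:\ell^2\to\mathcal R$ has Lipschitz constant $\Lambda$, then

$$\mathsf E\big(u(RZ)-u(Z)\big)^2\le2\Lambda^2\sup_j|\vartheta_j|\sigma_j^2 .$$

Proof. By truncation we may assume that there are finitely many $j$, all with $\sigma_j>0$.

In the $j$th plane use the orthonormal basis of complex Hermite polynomials [12], indexed by $m_j,m_j'\ge0$. The rotation multiplies such a polynomial by $\exp(\mathrm i(m_j-m_j')\vartheta_j)$. The form $\mathsf E|\nabla\cdot|^2$ is diagonal in this basis, with eigenvalues $(m_j+m_j')/\sigma_j^2$.

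Let $u_{m,m'}$ be the coefficients of $u$ in the product basis. Since $|e^{\mathrm ix}-1|^2\le2|x|$,

$$\mathsf E\big(u(RZ)-u(Z)\big)^2\le2\sum_{m,m'}|u_{m,m'}|^2\sum_j(m_j+m_j')|\vartheta_j|\le2\sup_j\big(|\vartheta_j|\sigma_j^2\big)\,\mathsf E|\nabla u(Z)|^2 .$$

Finally, $|\nabla u|\le\Lambda$ almost everywhere. □

We identify $Z$ with the function of period $\frac12$

$$Z(x)=\sum_j\big(Z_{j1}\cos4\pi jx+Z_{j2}\sin4\pi jx\big),$$

and $\|Z\|$ is the $\ell^2$ norm of its coefficients. The shift $S_tZ=Z(\cdot-t)$ rotates $Z_j$ by the angle $4\pi jt$. When $\sup|Z|\le\frac12$, define a density by

$$\sqrt{g_{Z,s}(x)}=\text{const}\cdot\sin\pi(x-s)\,\big(1+Z(x)\big)\,1_{[s,s+1]}(x).$$

Its shift by $t$ is $g_{S_tZ,\,s+t}$. The normalizing constant is bounded away from 0 and $\infty$. The factor $\sin\pi(x-s)1_{[s,s+1]}(x)$ is Lipschitz, and it is at least $2^{-1/2}$ on a whole period of $Z$. Therefore

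$$\mathcal H(g_{Z,s},g_{Z',s'})\le C\big(\|Z-Z'\|+|s-s'|\big),\qquad \mathcal H\big(g_{Z,s},(g_{Z,s})_t\big)\ge C^{-1}\|S_tZ-Z\|-C|t|.\tag{10}$$

Let $Z$ be as in Lemma 6, and let $B\subset\{\sup|Z|\le\frac12\}$ be an event of positive probability. Let $\Pi$ be the law of $g_{Z,0}$ given $B$, and put

$$\Delta^2(t)=\sup_{0\le s\le t}\ \sup_\varphi\int\big(\mathsf E_{g_s}\varphi-\mathsf E_g\varphi\big)^2\,\mathrm d\Pi(g).$$

Here $\varphi$ ranges over the measurable functions of $n$ independent observations with $|\varphi|\le1$.

**Lemma 7.** For all $t>0$ and $J\ge0$,

$$\Delta^2(t)\le\frac{Cn}{P(B)}\Big[t^2+t^2\sum_{j\le J}j^2\sigma_j^2+t\sup_{j>J}j\sigma_j^2\Big].$$

Proof. For any two densities, $|\mathsf E_g\varphi-\mathsf E_{\tilde g}\varphi|\le2\sqrt n\,\mathcal H(g,\tilde g)$. By (10), the function $u(Z)=\mathsf E_{g_{Z,0}}\varphi$ has Lipschitz constant $C\sqrt n$ on $\{\sup|Z|\le\frac12\}$. Extend it to all of $\ell^2$ with the same constant. For $g=g_{Z,0}$, (10) also gives

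$$|\mathsf E_{g_s}\varphi-\mathsf E_g\varphi|\le|u(S_sZ)-u(Z)|+C\sqrt n\,s.$$

Let $R$ act as $S_s$ on the planes $j>J$ and as the identity on the others. The Lipschitz property gives

$$\mathsf E\big(u(S_sZ)-u(RZ)\big)^2\le Cns^2\sum_{j\le J}j^2\sigma_j^2.$$

Lemma 6 gives $\mathsf E(u(RZ)-u(Z))^2\le Cns\sup_{j>J}j\sigma_j^2$. Conditioning on $B$ costs at most the factor $1/P(B)$. □

**Lemma 8.** Let $T$ be a real statistic, $r>0$ and $N$ a positive integer. There is a measurable function $W\ge0$ with $\int W\,\mathrm d\Pi\le N^{-1}+2\Delta(4rN)$ such that, for every $g$ and every real number $\theta$,

$$\frac1N\sum_{l=0}^{N-1}P_{g_{4rl}}\big(|T-4rl-\theta|\le r\big)\le W(g).$$

Proof. Let $E_m=[2rm,2r(m+1))$ and

$$\delta_l(g)^2=\sum_{m\in\mathbb Z}\big(P_{g_{4rl}}(T\in E_m)-P_g(T\in E_m)\big)^2 .$$

Take $\varphi=\sum_m\pm1\{T\in E_m\}$ and average over independent random signs. This shows that $\int\delta_l^2\,\mathrm d\Pi\le\Delta^2(4rN)$.

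The interval $[\theta-r,\theta+r]$ lies in $E_m\cup E_{m+1}$ for some $m$. So the $l$th probability in the lemma is at most

$$P_g(T\in E_{m+2l}\cup E_{m+2l+1})+2\delta_l(g).$$

These sets are disjoint for different $l$. Hence $W=N^{-1}+2N^{-1}\sum_l\delta_l$ has the required properties. □

**Remark 3.** The function $W$ does not depend on $\theta$, and it is jointly measurable in $g$ and in any seed used by $T$. Apply the lemma for each value of the seed, with $\theta=\theta(g,\omega)$, and average. It follows that for every centre and every estimator,

$$\inf_g P_g\big(|T-\theta(g)|\le r\big)\le N^{-1}+2\Delta(4rN),\tag{11}$$

where the infimum is over all shifts of the densities $g_{Z,0}$, $Z\in B$.

## 6. RATES OF CONVERGENCE

We can now prove the main result.

**Theorem 1.** Let Condition A hold and let $0<\alpha<1$, $A\ge1$. The extrema below are over $\beta\in\mathcal R^p$ and $G\in\mathcal G(\alpha,A)$.

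(i) For the centre $\theta^*$ there are estimators $T_n$ such that

$$\sup P\big(|T_n-\theta^*(G)|>r_n\big)\to0\qquad\text{whenever } nr_n^{1+\alpha}\to\infty .$$

In the location model $T_n$ is the value of $\theta^*$ at the empirical law, and it does not use $\alpha$ or $A$.

(ii) There is $A_0(\alpha)$ such that for $A\ge A_0(\alpha)$, every $n$, every $r>0$, every centre $\theta$ and every estimator $T$,

$$\inf P\big(|T-\theta(G)|\le r\big)\le C\,(nr^{1+\alpha})^{1/4}.$$

(iii) If $nr_n^{(4\alpha+2)/3}\to\infty$, there are estimators $\hat\beta_n$ with $\sup P(\|\hat\beta_n-\beta\|>r_n)\to0$.

Proof. We prove the parts in the order (ii), (iii), (i).

*Part (ii).* It suffices to consider $\beta=0$. Take $\sigma_j=\delta j^{-\alpha-1/2}$. Then $\mathsf E(Z(x)-Z(y))^2\le C|x-y|^{2\alpha}$, so the Gaussian process $Z$ has continuous paths. Fix $\delta$ so small that $P(\sup|Z|\le\frac12)>0$.

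By the strong law of large numbers, $\sum_{2^m\le j<2^{m+1}}|Z_j|^2$ is almost surely of exact order $2^{-2\alpha m}$. Consequently

$$\|S_tZ-Z\|^2=4\sum_j|Z_j|^2\sin^2(2\pi jt)$$

is almost surely of exact order $t^{2\alpha}$ as $t\downarrow0$. For the upper bound sum over the dyadic blocks. For the lower bound keep one block on which $2\pi jt\in[\pi/8,\pi/2]$.

Since $\alpha<1$, (10) shows that for $g=g_{Z,s}$ the distance $\mathcal H(g,g_t)$ is of exact order $t^\alpha$ as $t\downarrow0$, uniformly in $s$. The remaining $t\le1$ are covered by $\sqrt2/\lceil1/t\rceil\le\mathcal H(g,g_t)\le\sqrt2$, which holds for every density on a unit interval. So for some $A_0$ the event

$$B=\{\sup|Z|\le\tfrac12,\ \ g_{Z,s}\in\mathcal G(\alpha,A_0)\text{ for all }s\}$$

has positive probability. Denote the corresponding prior by $\Pi_\alpha$.

For $t\le1$ apply Lemma 7 with $J=t^{-1/2}$:

$$\Delta^2(t)\le Cn\big(t^2+t^2J^{2-2\alpha}+tJ^{-2\alpha}\big)\le Cnt^{1+\alpha}.\tag{12}$$

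For $t>1$ the final bound is trivial. We may assume $nr^{1+\alpha}\le1$. With $N=\lceil(nr^{1+\alpha})^{-1/4}\rceil$ we obtain

$$N^{-1}+2\Delta(4rN)\le N^{-1}+CN(nr^{1+\alpha})^{1/2}\le C(nr^{1+\alpha})^{1/4},\tag{13}$$

and (11) proves (ii).

*Part (iii).* We may assume $r_n\le n^{-1/2}$. Note that $n^{3/2}r_n\to\infty$. All stochastic orders below are uniform in $\beta$ and $G$.

Form 21 consecutive blocks of $\lfloor n/21\rfloor$ observations. By Condition A, the normalized design matrix of each block has the same positive definite limit. Least squares on the first block estimates $\beta$ with error $O_p(n^{-1/2})$. We improve this estimate ten times, using two new blocks each time.

Suppose the current estimate $b$ has error $O_p(\rho)$, where $r_n\le\rho\le n^{-1/2}$. Put

$$c=\max\{r_n^{2/3},\ \rho n^{1/10}\},\qquad h=h_c(G),\qquad t=Y_1-z_1^{\mathrm T}b.$$

Then $c\to0$, $\rho/c\to0$ and $nc^{2\alpha+1}\to\infty$. By Lemma 5, $h\ge c^\alpha/C$. Conditionally on the blocks already used, the new residuals are $e_i+t_i$ with fixed $t_i=z_i^{\mathrm T}(\beta-b)$.

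Let $q=v_c(\hat G,t)$, where $\hat G$ is the empirical law of the residuals in the first new block. By (6), $\|q-v_c(G,t)\|=o_p(h)$. So with probability tending to one Lemma 2 applies to $G$, $t$ and $q$. In particular $F'(t)$ is of exact order $h^2/c$.

In the second new block, regress the values $\psi_q(e_i+t_i-t)$ on $x_i$ by least squares, and let $\xi$ be the vector of slopes. Let $\eta$ be the average of the values $\psi_q'(e_i+t_i-t)$. The conditional means of these values are $F(t-t_i)$ and $-F'(t-t_i)$. Lemma 2 therefore gives

$$\xi=-F'(t)(\beta-b)+O_p\Big(\frac h{\sqrt n}+\frac{h^2\rho^2}{c^2}\Big),\qquad \eta=-F'(t)\Big(1+O_p\Big(\frac1{h\sqrt n}+\frac\rho c\Big)\Big).$$

As $h\sqrt n\to\infty$ and $\rho/c\to0$, the new estimate $b+\xi/\eta$ has error

$$O_p\Big(\frac c{h\sqrt n}+\frac{\rho^2}c\Big)=o_p(c^{3/2})+O_p(\rho n^{-1/10})=o_p(r_n)+O_p(\rho n^{-1/10}).$$

In the last step we used $c^{3/2}\le\max\{r_n,\rho n^{-1/10}\}$.

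Apply this with $\rho=\max\{r_n,n^{-1/2-m/10}\}$ for $m=0,\dots,9$. The final error is $o_p(r_n)$.

*Part (i).* Let $r\le1$, and let $L\ge1$ be the least index with $3c_L^2\le r$. By Lemma 5,

$$\sum_{\ell\le L}c_\ell^{-2}I_{c_\ell}(G)^{-1/2}\le C\sum_{\ell\le L}c_\ell^{-1-\alpha}\le Cr^{-(1+\alpha)/2}.$$

Lemma 4 now yields

$$P\big(|\theta^*(\hat G)-\theta^*(G)|>r\big)\le C\big((nr^{1+\alpha})^{-1/2}+\rho/r\big).\tag{14}$$

(If $\rho>c_L^2$, this is trivial.) In the location model $\rho=0$, and (i) follows.

In the general model, estimate $\beta$ from the first half of the data. Since $3/(4\alpha+2)>1/(1+\alpha)$, part (iii) makes its error at most $n^{-1/(1+\alpha)}$ with probability tending to one. Apply (14) conditionally to the residuals of the second half, with $\rho=Cn^{-1/(1+\alpha)}$. □

**Remark 4.** Suppose that in the location model $G\in\mathcal G(\alpha,A)$ is symmetric about $\mu$. Then the variables $(-1)^iY_i$ follow model (1) with $z_i=(-1)^i$ and slope $\mu$. So part (iii) applies to the centre of symmetry. Dropping symmetry thus costs a power of $n$, whatever takes the place of that centre.

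**Remark 5.** The gap can also be expressed without any centre. Let two samples of size $n$ come from $g$ and $g_t$, where $g\in\mathcal G(\alpha,A)$ and $A\ge A_0(\alpha)$. If the data are pooled, $t$ is a slope and (iii) applies. If each sample is first reduced to one number and the numbers are subtracted, the best uniform rate, with a common seed allowed, is $n^{-1/(1+\alpha)}$. It is attained by (i). For the lower bound, apply Lemma 8 with $\theta$ equal to the number obtained from the first sample, and use (13).

The next theorem does not use Condition B.

**Theorem 2.** Consider the location model, let $c=c(n)\to0$, and let $G$ range over all laws carried by an interval of length one.

(i) If $nc^4\to\infty$, there are centres $\theta^{(n)}$ and estimators $T_n$ such that for every $x>0$,

$$\limsup_n\ \sup_GP\Big(\sqrt{nI_c(G)}\,|T_n-\theta^{(n)}(G)|>x\Big)\le C/x.$$

(ii) If $nc^4\to0$, then for all centres $\theta^{(n)}$, all estimators $T_n$ and every $x>0$,

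$$\inf_GP\Big(\sqrt{nI_c(G)}\,|T_n-\theta^{(n)}(G)|\le x\Big)\to0.$$

This remains true when $G$ is restricted to densities with finite Fisher information.

Proof. (i) Choose $c_0$ and $L$ so that $c_L=c$. Take $\theta^{(n)}=\theta_L$ and $T_n=\theta_L(\hat G)$. By Lemma 4, (3) and Markov's inequality, the probability is at most $C/x+C(nc^4)^{-1/2}$.

(ii) Let $M\to\infty$ so slowly that $M^2c\to0$ and $M^2nc^4\to0$. Let $m=\lfloor\delta/c\rfloor$, with a small absolute constant $\delta$ to be fixed below. Put $\sigma_j=Mm^{-3/2}$ for $m\le j<2m$, and $\sigma_j=0$ otherwise. The event

$$B=\{M/m\le\|Z\|\le2M/m\}$$

has probability tending to one. On it $\sup|Z|\le\sqrt m\,\|Z\|\le\frac12$ for large $n$.

Let $g=g_{Z,0}$ with $Z\in B$. Its square root is Lipschitz, so it has finite Fisher information. By (10), $\mathcal H(g,g_t)\le CM|t|$ for all $t$, while $\mathcal H(g,g_t)\ge M/(Cm)$ for $t=1/(8m)$ and large $n$. The last term of (9) is at most $CMc\le CM\delta/m$. For small $\delta$ it follows that $\sqrt{I_c(g)}\ge M/C$.

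It therefore suffices to bound the probability of an error at most $r=Cx/(M\sqrt n)$. Lemma 7 with $J=0$ gives $\Delta^2(t)\le Cn(t^2+tM^2c^2)$. For fixed $N$,

$$\Delta^2(4rN)\le C\big(x^2N^2M^{-2}+xNM\sqrt n\,c^2\big)\to0.$$

Apply (11), and then let $N\to\infty$. □

It remains to describe what can be done without a seed.

**Theorem 3.** Consider the location model with $0<\alpha<1$ and $A\ge A_0(\alpha)$.

(i) For every prior on $\mathcal G(\alpha,A)$ there are a nonrandom centre and nonrandomized estimators whose error is $o_p(n^{-1/(1+\alpha)}\log^2n)$ at all shifts of almost every $g$.

(ii) Let $T_n$ be any nonrandomized estimators. For $\Pi_\alpha$-almost every $g$ and every sequence of real numbers $\mu_n$, the set of $s$ for which

$$T_n-s-\mu_n=o_p(n^{-1/(1+\alpha)})\quad\text{under } g_s$$

has Lebesgue measure zero.

(iii) If $\theta$ is a nonrandom centre and $P(|T-\theta(G)|\le r)\ge\frac34$ for all $G\in\mathcal G(\alpha,A)$, then $r\ge C^{-1}n^{-1/2}$.

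Proof. (i) The functional $\theta^*$ is jointly measurable in the law and the seed. Use (14) with $\rho=0$, $n=2^m$ and $r=\varepsilon m^2n^{-1/(1+\alpha)}$. For each rational $\varepsilon>0$ the bounds are summable in $m$. By Fubini's theorem there is a value of the seed for which the conditional probabilities tend to zero for almost every $g$ and all such $\varepsilon$. Fix this value and use the first $2^{\lfloor\log_2n\rfloor}$ observations. Equivariance extends the conclusion to all shifts.

(ii) Fix a unit interval $E$ and $a\in(0,1)$. Put $r=an^{-1/(1+\alpha)}$ and take $N$ as in (13), so that $N$ does not depend on $n$. Apply Lemma 8 to the statistic $T_n(Y_1+s,\dots,Y_n+s)-s$, and call the resulting function $W_{n,s}$. Integration over $s\in E$ gives

$$\int_EP_{g_s}\big(|T_n-s-\mu_n|\le r\big)\,\mathrm ds\le4rN+\int_EW_{n,s}(g)\,\mathrm ds .$$

So the part of the set in question which lies in $E$ has measure at most

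$$W^a(g)=\liminf_n\int_EW_{n,s}(g)\,\mathrm ds.$$

This bound does not depend on $(\mu_n)$. By Fatou's lemma and (13), $\int W^a\,\mathrm d\Pi_\alpha\le Ca^{1/4}$. Hence $\inf_{j\ge2}W^{1/j}=0$ almost everywhere. Countably many intervals $E$ cover the line.

(iii) Fix $Z$ in the event $B$ from the proof of Theorem 1(ii), and consider the densities $g_{Z,s}$, $0\le s\le\frac12$. Since $Z$ has period $\frac12$, the last of them is the first one shifted by $\frac12$. So $\theta$ increases by $\frac12$ along this path.

By (10), the path can be cut into at most $C\sqrt n$ steps such that the laws of the sample at the ends of a step are at total variation distance less than $\frac12$. The two intervals $[\theta-r,\theta+r]$ belonging to a step must then intersect. Therefore $\frac12\le2r\cdot C\sqrt n$. □

## REFERENCES

[1] G. Alberti: A Lusin type theorem for gradients. J. Funct. Anal. *100* (1991), 110–118.

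[2] R. Beran: An efficient and robust adaptive estimator of location. Ann. Statist. *6* (1978), 292–313.

[3] P. J. Bickel: On adaptive estimation. Ann. Statist. *10* (1982), 647–671.

[4] P. J. Bickel and E. L. Lehmann: Descriptive statistics for nonparametric models II. Location. Ann. Statist. *3* (1975), 1045–1069.

[5] M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin: Approximating a finite metric by a small number of tree metrics. In: Proc. IEEE Symposium on Foundations of Computer Science, 1998.

[6] S. Compton and G. Valiant: Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

[7] S. Gupta, J. C. H. Lee and E. Price: Finite-sample symmetric mean estimation with Fisher information rate. In: Proc. Conference on Learning Theory, 2023. arXiv:2306.16573.

[8] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu and C. Ye: Replicability in high dimensional statistics. In: Proc. IEEE Symposium on Foundations of Computer Science, 2024.

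[9] L. Hörmander: Hypoelliptic second order differential equations. Acta Math. *119* (1967), 147–171.

[10] I. A. Ibragimov and R. Z. Has'minskii: Statistical Estimation. Asymptotic Theory. Springer-Verlag, New York 1981.

[11] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell: Reproducibility in learning. In: Proc. ACM Symposium on Theory of Computing, 2022.

[12] K. Itô: Complex multiple Wiener integral. Japan. J. Math. *22* (1952), 63–86.

[13] C. J. Stone: Adaptive maximum likelihood estimators of a location parameter. Ann. Statist. *3* (1975), 267–284.

[14] J. Á. Víšek: Adaptive maximum-likelihood-like estimation in linear models. Part 1. Consistency. Kybernetika *28* (1992), 5, 357–382.

[15] Q. Wang and C. Gao: Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.
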